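# The Spectrum of Intractable Cost Bounds of a Weighted Description Logic Ontology

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost-based semantics for description logics one ontology at a time. For a fixed weighted $\mathcal{ALCHIO}$ TBox, we ask at which cost bounds $k$ it is difficult, in data complexity, to decide whether an interpretation of cost at most $k$ exists. For each $k$, we show that this problem is in P or NP-complete, and that it is first-order rewritable or outside $\mathrm{AC}^0$. The difficult bounds need not be upward closed, and their structure depends on the role inclusions. If all role inclusions have infinite weight, the non-rewritable bounds form an effectively ultimately periodic set, and so do the NP-complete bounds if $\mathrm{P}\neq\mathrm{NP}$. Every ultimately periodic set occurs. In particular, it is decidable whether such a TBox is rewritable for all bounds. With a single role inclusion of finite weight, this becomes undecidable, and every NP set of positive integers occurs. For example, there is a TBox whose problem is NP-complete when $k$ is prime and first-order rewritable otherwise.

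## 1 Introduction

In ontology-mediated query answering, a description logic (DL) TBox supplies the background knowledge used to query an ABox. Classical semantics gives no useful answers when the two are in conflict. The cost-based semantics of Bienvenu, Bourgaux, and Jean (2024) deals with conflicts by charging a weight for each violation of an axiom or assertion. One then reasons over the interpretations of optimal cost, or over those of cost at most a bound $k$.

Bienvenu and Manière (2025) added inverse roles and weighted role inclusions, and found a sharp contrast for fixed bounds. In $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$, $k$-cost satisfiability is first-order (FO) rewritable for every $k$, as are possible answers to conjunctive queries and certain answers to instance queries. In $\mathcal{EL}_\bot$, these tasks are NP-hard or coNP-hard for every $k\ge 1$.

These results concern entire logics. A user, however, has one ontology, and varies $k$ to test the robustness of answers or to rank them. We therefore ask: *for a given weighted TBox, which cost bounds are difficult, and can we decide whether there are any?*

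One might expect a threshold beyond which all bounds are difficult. A small example shows otherwise. Let
$$\mathsf{Clash}:=\neg(C_1\sqcup C_2\sqcup C_3)\sqcup\bigsqcup_{i=1}^3(C_i\sqcap\exists e.C_i).$$
Give $\mathsf{Clash}\sqsubseteq\exists u.W$ infinite weight and $W\sqsubseteq\bot$ weight 1. The bound 0 expresses 3-colourability of the role $e$. Every larger bound is trivial, since one element of $W$ excuses all clashes.

We call the set of difficult bounds the *spectrum* of the TBox. Table 1 summarises our results. Section 4 proves effective dichotomies for each bound. Section 5 constructs TBoxes with prescribed spectra, and shows that one role inclusion of finite weight makes emptiness of the spectrum undecidable. Section 6 shows that without such role inclusions the spectrum is ultimately periodic and can be computed. The positive results also cover possible answers to conjunctive queries, and certain answers to instance queries without a repeated variable.

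| | All role inclusions of infinite weight ($\mathcal{ALCO}$ to $\mathcal{ALCHIO}$) | Arbitrary weights ($\mathcal{ALCH}$ to $\mathcal{ALCHIO}$) |
|---|---|---|
| Complexity at a given bound | decidable dichotomies (Thm. 1) | decidable dichotomies (Thm. 1) |
| Spectra | exactly the ultimately periodic sets (Thms. 2, 6) | include all NP sets of positive integers (Thm. 4) |
| Emptiness of the spectrum | decidable (Thm. 6) | $\Pi^0_1$-complete (Thm. 5) |
| Least difficult bound, worst case | doubly exponential (Thms. 3, 6) | no computable bound (Thm. 5) |

*Table 1: "Difficult" may be read as "not FO-rewritable" or, if $\mathrm P\ne\mathrm{NP}$, as "NP-complete".*

The classification of individual ontologies through constraint satisfaction problems (CSPs) is due to Lutz and Wolter (2017) and Bienvenu, ten Cate, Lutz, and Wolter (2014). Their classical setting corresponds to $k=0$. From the latter we take the use of homomorphically maximal templates. From the former we take the ideas of hiding concept names from the ABox and of detecting defects in a grid by guessed markers. Lutz, Seylan, and Wolter (2019) showed that closed roles are an obstacle to classification, and our undecidability proof uses a weighted role inclusion to close a role. Graph homomorphisms with a fixed number of preimages for some vertices were studied by Díaz, Serna, and Thilikos (2001). To our knowledge, the dependence of complexity on the cost bound of a fixed ontology has not been studied before.

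## 2 Preliminaries

**Knowledge bases.** $\mathcal{ALCIO}$ concepts are built from concept names, $\top$, $\bot$ and nominals $\{a\}$ using Boolean connectives, $\exists r.C$ and $\forall r.C$. Here $r$ is a *role*, that is, a role name or its inverse. An $\mathcal{ALCHIO}$ TBox is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$. Dropping $\mathcal H$, $\mathcal I$ or $\mathcal O$ excludes RIs, inverses or nominals.

An ABox $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$, with individuals $\mathsf{Ind}(\mathcal A)$. We put no restriction on its symbols. Individual names in use denote themselves.

**Queries.** A Boolean conjunctive query (BCQ) is an existentially closed conjunction of concept and role atoms, which may mention individuals. We allow the empty conjunction. An instance query has one atom.

**Constraint satisfaction.** We write $\mathbb D\to\mathbb B$ if there is a homomorphism between these relational structures. For finite $\mathbb B$, the problem $\mathrm{CSP}(\mathbb B)$ asks whether a given finite $\mathbb D$ satisfies $\mathbb D\to\mathbb B$. We use two known results.

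- **(F1)** $\mathrm{CSP}(\mathbb B)$ is in P or NP-complete, according to a decidable condition on $\mathbb B$ (Bulatov 2017; Zhuk 2020).
- **(F2)** It is decidable whether $\mathrm{CSP}(\mathbb B)$ is FO-definable (Larose, Loten, and Tardif 2007). If it is not, it is LogSpace-hard under first-order reductions (Larose and Tesson 2009), and hence outside $\mathrm{AC}^0$.

**Sets of integers.** A subset of $\mathbb N^d$ is *semilinear* if it is a finite union of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_j$. Sets definable in Presburger arithmetic are effectively semilinear (Ginsburg and Spanier 1966). The semilinear subsets of $\mathbb N$ are the *ultimately periodic* sets, that is, the finite unions of singletons and arithmetic progressions.

## 3 Cost Bounds and Spectra

In a *weighted* TBox or ABox, every axiom or assertion has a weight in $\mathbb N_{>0}\cup\{\infty\}$. It is *hard* if its weight is $\infty$ and *soft* otherwise. From now on all TBoxes and ABoxes are weighted.

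A *violation* of $C\sqsubseteq D$ in an interpretation $\mathcal I$ is an element of $C^{\mathcal I}\setminus D^{\mathcal I}$. A violation of $r\sqsubseteq s$ is a pair in $r^{\mathcal I}\setminus s^{\mathcal I}$. Let $\omega_{\mathcal T}(\mathcal I)$ be the sum, over all axioms of $\mathcal T$, of the weight times the number of violations. Let $\omega_{\mathcal A}(\mathcal I)$ be the total weight of the assertions of $\mathcal A$ that are false in $\mathcal I$. The *cost* of $\mathcal I$ is $\omega_{\mathcal T}(\mathcal I)+\omega_{\mathcal A}(\mathcal I)$.

Fix $\mathcal T$ and a BCQ $q$. A *$k$-model* of $\mathcal A$ is an interpretation of cost at most $k$ that satisfies $q$. The problem $\mathrm{CQA}^k_p(\mathcal T,q)$ asks whether a given ABox has a $k$-model. For empty $q$, this is $k$-cost satisfiability, $\mathrm{BCS}^k(\mathcal T)$.

Certain answers to instance queries without a repeated variable are covered too. The negation of such a query is a CI; for example, $\neg r(a,b)$ is $\{a\}\sqsubseteq\forall r.\neg\{b\}$. Adding it as a hard axiom turns $k$-cost certain entailment into the complement of $\mathrm{BCS}^k$.

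Let $\sigma$ be the set of concept and role names in $\mathcal T$ and $q$, and $N$ the set of their individuals. Assertions outside $\sigma$ can be satisfied for free and serve only to declare individuals. We therefore work over $\sigma$, allow isolated individuals, and assume $N\subseteq\mathsf{Ind}(\mathcal A)$.

As in (Bienvenu and Manière 2025), a problem is *FO-rewritable* if an FO sentence defines its positive instances. Weights are recorded by additional predicates, and all weights above $k$ are identified. The sentence may use the constants in $N$.

**Definition 1.** The *spectra* of $(\mathcal T,q)$ are
$$S_{\mathrm{FO}}=\{k\in\mathbb N\mid \mathrm{CQA}^k_p(\mathcal T,q)\text{ is not FO-rewritable}\},$$
$$S_{\mathrm{NP}}=\{k\in\mathbb N\mid \mathrm{CQA}^k_p(\mathcal T,q)\text{ is NP-complete}\}.$$
A TBox $\mathcal T$ *realises* $K\subseteq\mathbb N$ if $\mathrm{BCS}^k(\mathcal T)$ is NP-complete under $\mathrm{AC}^0$ reductions for all $k\in K$, and FO-rewritable for all $k\notin K$.

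If $\mathcal T$ realises $K$, then for the empty query $S_{\mathrm{FO}}=K$, and also $S_{\mathrm{NP}}=K$ if $\mathrm P\neq\mathrm{NP}$.

We close the section with two standard operations. The *type* $\mathsf{tp}_{\mathcal I}(d)$ records which of the following concepts contain $d$: the subconcepts of $\mathcal T$, the concept names of $q$, and the nominals $\{a\}$ with $a\in N$. Let $\ell$ be the number of sets of such concepts, so that there are at most $\ell$ types.

**Lemma 1.** *Let $\mathcal I$ be an interpretation.*

1. *(Copying.) Let $\pi:\Delta\to\Delta^{\mathcal I}$ be onto, with $\pi^{-1}(a)=\{a\}$ for $a\in N$. Let $\mathcal J$ interpret each symbol by its preimage under $\pi$. Then $\pi$ preserves types, the violations in $\mathcal J$ are the preimages of those in $\mathcal I$, and $\mathcal J\models q$ iff $\mathcal I\models q$.*
2. *(Merging.) Let $\pi:\Delta^{\mathcal I}\to\Delta$ be onto, fix $N$, and identify only elements of equal type. Let $\mathcal J$ interpret each symbol by its image under $\pi$. Then $\pi$ preserves types, each violation of an axiom in $\mathcal J$ is the image of a violation of that axiom in $\mathcal I$, and $\mathcal I\models q$ implies $\mathcal J\models q$.*

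*Proof.* Types are preserved by induction on concepts. For the existential step in Point 1, every edge leaving $\pi(d)$ lifts to an edge leaving $d$. In Point 2, every edge leaving $\pi(d)$ is the image of an edge leaving an element with the type of $d$.

The claims about CIs follow, and the claim about RIs in Point 1 is immediate. In Point 2, a pair in $r^{\mathcal J}\setminus s^{\mathcal J}$ is the image of a pair in $r^{\mathcal I}$, which cannot lie in $s^{\mathcal I}$. Finally, $\pi$ is a homomorphism fixing $N$, and in Point 1 so is every right inverse of $\pi$. ∎

## 4 Dichotomies for the General Case

This section proves the following theorem, together with a criterion that is used in Section 6.

**Theorem 1.** *Let $\mathcal T$ be a weighted $\mathcal{ALCHIO}$ TBox, $q$ a BCQ and $k\in\mathbb N$.*

1. *$\mathrm{CQA}^k_p(\mathcal T,q)$ is in P or NP-complete.*
2. *It is FO-rewritable or LogSpace-hard under $\mathrm{AC}^0$ reductions.*

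*In both cases, an alternative that holds can be computed from $(\mathcal T,q,k)$.*

We split an ABox into a small part, which contains the individuals that incur costs, and a remainder, which is a CSP instance.

Let $\mathcal I$ be an interpretation and $X$ a finite set with $N\subseteq X\subseteq\Delta^{\mathcal I}$. The *residue* $\mathbb R_X(\mathcal I)$ is the restriction of $\mathcal I$ to $\Delta^{\mathcal I}\setminus X$, expanded by the unary relations
$$P_{r,x}=\{d\mid (x,d)\in r^{\mathcal I}\}$$
for all $x\in X$ and all roles $r$ over $\sigma$, including inverses. We define $\mathbb R_X(\mathcal A)$ by viewing $\mathcal A$ as an interpretation. We write $\mathcal A|_X$ for the restriction of $\mathcal A$ to $X$, with its weights.

An element is *clean* if it occurs in no violation of an axiom. The *template* $\mathbb B_X(\mathcal I)$ is the possibly empty substructure of $\mathbb R_X(\mathcal I)$ on the clean elements.

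**Definition 2.** Let $\mathcal H$ be an ABox and $X=\mathsf{Ind}(\mathcal H)$. An interpretation $\mathcal J$ *beats* $\mathcal I$ if $\mathbb B_X(\mathcal I)\to\mathbb B_X(\mathcal J)$ and $\mathbb B_X(\mathcal J)\not\to\mathbb B_X(\mathcal I)$. A finite $k$-model of $\mathcal H$ is *maximal* if no $k$-model of $\mathcal H$ beats it. It is *small* if it has at most $|X|+2k+\ell$ elements.

**Lemma 2.** *For every $k$-model $\mathcal I$ of $\mathcal H$, there is a small maximal $k$-model $\mathcal J$ with $\mathbb B_X(\mathcal I)\to\mathbb B_X(\mathcal J)$. The small maximal $k$-models can be computed.*

*Proof.* At most $2k$ elements of $\mathcal I$ are not clean. Merge the clean elements outside $X$ according to their types. By Lemma 1, the result is a small $k$-model, and the merged elements remain clean. So every template of a $k$-model maps to the template of a small one.

It follows that a $k$-model beaten by any $k$-model is beaten by a small one. There are finitely many small $k$-models up to isomorphism, and they are preordered by homomorphisms between their templates. Both claims follow. ∎

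**Lemma 3.** *An ABox $\mathcal A$ has a $k$-model iff there are a set $X$ with $N\subseteq X\subseteq\mathsf{Ind}(\mathcal A)$ and a $k$-model $\mathcal I$ of $\mathcal A|_X$ such that $\mathbb R_X(\mathcal A)\to\mathbb B_X(\mathcal I)$. One may also require that $|X\setminus N|\le 2k$ and that $\mathcal I$ is small and maximal.*

*Proof.* $(\Rightarrow)$ Let $\mathcal I$ be a $k$-model of $\mathcal A$. Let $X$ consist of $N$ and the at most $2k$ individuals that occur in a violation or in a false assertion. The inclusion map is a homomorphism $\mathbb R_X(\mathcal A)\to\mathbb B_X(\mathcal I)$. Now apply Lemma 2 to $\mathcal A|_X$.

$(\Leftarrow)$ Let $h$ be the homomorphism, and rename elements so that $\Delta^{\mathcal I}\cap\mathsf{Ind}(\mathcal A)=X$. Add each individual $a\notin X$ to $\mathcal I$ as a copy of $h(a)$. Only clean elements are copied, so no violation is added. Every assertion that mentions an individual outside $X$ is true, because $h$ is a homomorphism. The other assertions keep their truth values. ∎

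For lower bounds, the difficulty is that an ABox cannot prescribe where the cost is spent. We make spending outside $\mathcal H$ useless by repeating every other individual.

**Lemma 4.** *If $\mathcal I$ is a maximal $k$-model of an ABox $\mathcal H$ with individuals $X$, then $\mathrm{CSP}(\mathbb B_X(\mathcal I))$ reduces to $\mathrm{CQA}^k_p(\mathcal T,q)$ in $\mathrm{AC}^0$.*

*Proof.* Put $\mathbb B=\mathbb B_X(\mathcal I)$. Given $\mathbb D$, let $\mathbb E$ be the disjoint union of $\mathbb D$ and $\mathbb B$. Obtain $\mathbb E'$ by replacing each element with $2k+1$ copies, where a relation holds on copies iff it holds on their originals. Extend $\mathcal H$ by new individuals and hard assertions to the ABox $\mathcal A$ with $\mathcal A|_X=\mathcal H$ and $\mathbb R_X(\mathcal A)=\mathbb E'$. This is an $\mathrm{AC}^0$ construction.

If $\mathbb D\to\mathbb B$, then $\mathbb E'\to\mathbb B$, and $\mathcal A$ has a $k$-model by Lemma 3.

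Conversely, let $\mathcal J$ be a $k$-model of $\mathcal A$. Each element of $\mathbb E$ has a copy that is clean in $\mathcal J$, and choosing one gives $\mathbb E\to\mathbb B_X(\mathcal J)$. In particular, $\mathbb B\to\mathbb B_X(\mathcal J)$. Since $\mathcal J$ is also a $k$-model of $\mathcal H$, maximality gives $\mathbb B_X(\mathcal J)\to\mathbb B$. Hence $\mathbb D\to\mathbb B$. ∎

*Proof of Theorem 1.* Up to renaming and identification of weights above $k$, there are finitely many ABoxes $\mathcal H$ with at most $2k$ individuals outside $N$. Compute the templates of their small maximal $k$-models.

By Lemma 3, the problem can be solved by trying the polynomially many sets $X$ and testing $\mathbb R_X(\mathcal A)$ against the templates for $\mathcal A|_X$. So it is in NP, and it is in P if all these CSPs are.

Given the members of $X$ as parameters, both $\mathcal A|_X$ and $\mathbb R_X(\mathcal A)$ are described by quantifier-free formulas. So the problem is FO-rewritable if all these CSPs are FO-definable.

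In the remaining cases, (F1), (F2) and Lemma 4 give the lower bounds. The case distinctions are decidable by (F1) and (F2). ∎

To treat both spectra at once, we let $S$ stand for either of them. For $S_{\mathrm{FO}}$, call a finite template *bad* if its CSP is not FO-definable. For $S_{\mathrm{NP}}$, assume $\mathrm P\ne\mathrm{NP}$ and call it bad if its CSP is NP-complete. Badness is decidable. It is unaffected by homomorphic equivalence and by repeating a relation under a new name. Lemma 4 and the preceding proof give our criterion.

**Lemma 5.** *We have $k\in S$ iff some ABox, of any size, has a maximal $k$-model with a bad template.*

## 5 Lower Bounds

In this section $q$ is empty. Each construction offers two ways to stay within the bound. One requires a 3-colouring of the role $e$, and the availability of the other is FO-definable. A bound is difficult precisely when some ABox leaves only the first way open.

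We use $\mathsf{Clash}$ from the introduction and omit axioms of weight 0. *Adding a graph* to an ABox means adding its edges as hard $e$-assertions on new individuals.

We shall use the following observation several times. Suppose each individual has a *local cost* whose value, truncated at $k+1$, is FO-definable. Then it is FO-definable whether the local costs sum to at most $k$, since in that case at most $k$ of them are nonzero.

We must also keep the ABox from interfering with auxiliary concept names. To *hide* a set of concept names, replace each of them, $A$, by $\exists s_A.\neg Z$, where the roles $s_A$ and the concept name $Z$ are fresh.

**Lemma 6.** *Suppose that every interpretation of finite $\mathcal T$-cost can be extended by one new element at no cost. Let $\mathcal T'$ result from $\mathcal T$ by hiding some names. Let $\mathcal A^-$ be $\mathcal A$ without the assertions over hidden or fresh symbols. Then $\mathcal A$ has a $k$-model for $\mathcal T'$ iff $\mathcal A^-$ has one for $\mathcal T$.*

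*Proof.* From left to right, interpret each hidden $A$ as $\exists s_A.\neg Z$. From right to left, add a new element $z$ to the domain $\Delta$. Interpret $Z$ by $\Delta$, and $s_A$ by $\Delta^2$ together with the pairs $(d,z)$ for $d$ in $A$. Then $\exists s_A.\neg Z$ has the extension of $A$, and all assertions over fresh symbols hold. The hidden names no longer occur in the TBox. ∎

All TBoxes below satisfy the hypothesis: put the new element into $C_1$ and no other concept name, and give it $u$-edges to all old elements. We may therefore assume that ABoxes do not mention names declared hidden. The names $C_1,C_2,C_3$ are always hidden.

### 5.1 Lower Bounds without Role Inclusions

**Theorem 2.** *Every ultimately periodic set is realised by a weighted $\mathcal{ALCO}$ TBox.*

*Proof.* We first describe TBoxes with finitely many *modes* $\mu$, each either *strict* or *lax*. Take hidden names $M_\mu$ and an individual $o$, and write $@C$ for $\exists u.(\{o\}\sqcap C)$. The hard axioms are
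$$\top\sqsubseteq\exists u.\{o\},\qquad \{o\}\sqsubseteq\bigsqcup_\mu M_\mu,\qquad @M_\mu\sqcap\mathsf{Clash}\sqsubseteq\bot\quad(\mu\text{ strict}).$$
A mode has an *offset*, which is the weight of $\{o\}\sqcap M_\mu\sqsubseteq\bot$. It *charges* a concept $P$ the weight of $@M_\mu\sqcap P\sqsubseteq\bot$. Putting $o$ into several modes never helps, so we assume that it is in exactly one.

The empty TBox realises $\emptyset$. Write any other ultimately periodic $K$ as a finite union of pieces. A piece is either a progression $a+p\mathbb N$ with $p\geq1$, for which we put $h=p$, or a singleton $\{a\}$, for which we put $p=1$ and $h=2$. Each piece has its own concept names $P_1,\dots,P_h$ and the following modes:

- one strict mode with offset $a$, which charges each $P_i$ weight 1;
- for each $i$, a lax mode with offset $a+1$, which charges only $P_i$, with weight $p$.

In the $i$-th lax mode, the least cost is the offset plus the sum of $\min(p,\text{weight of }\alpha)$ over all $P_i$-assertions $\alpha$. So it is FO-definable whether there is a $k$-model in a lax mode.

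Let $k\notin K$. Suppose that $\mathcal A$ has a $k$-model in the strict mode of some piece, but none in a lax mode. Let $n_i$ be the number of $P_i$-assertions. Each costs at least 1 in the strict mode, whether it is true or false, so $\sum_i n_i\le k-a$. Since the lax modes fail, $pn_i\ge k-a$ for all $i$. Hence
$$h(k-a)\le p\sum_i n_i\le p(k-a).$$
For a progression, equality holds throughout, so $k-a=pn_1$. For a singleton, we get $k=a$. Both contradict $k\notin K$. The lax modes therefore suffice, and $\mathrm{BCS}^k$ is FO-rewritable.

Now let $k$ belong to a piece. Take $(k-a)/p$ hard assertions for each name $P_i$ of that piece, and $k+1$ for each such name of the other pieces. The strict mode of the chosen piece costs $k$, and every other mode costs more. After adding a graph, there is a $k$-model iff the graph is 3-colourable. ∎

Encoding modes in binary postpones the first difficult bound.

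**Theorem 3.** *For each $n\geq1$, there is a weighted $\mathcal{ALCO}$ TBox of size polynomial in $n$, with finite weights at most 3, for which $\mathrm{BCS}^k$ is FO-rewritable for all $k<k_n:=2(2^{2^n}-1)$ and NP-complete under $\mathrm{AC}^0$ reductions for $k=k_n$.*

*Proof.* Take concept names $A$ and $B_j,\bar B_j$ for $1\le j\le n$, with hard axioms $B_j\sqcap\bar B_j\sqsubseteq\bot$. The *index* of an element is the number whose bits are given by the $B_j$. Each mode charges 2 per element of $A$ and has offset 0, except as stated here:

- There is one strict mode.
- One lax mode charges 3 for index 0.
- For each $i<2^n-1$, a lax mode with offset 1 charges 0 for index $i$ and 3 for index $i+1$.

We store $i$ in $n$ hidden names at $o$. Comparing an index with $i$ or $i+1$ then takes a concept of polynomial size.

Consider a strict $k$-model in which $A$ has $x_i$ elements of index $i$. Switching to a lax mode changes the cost by $x_0$ or by $1+x_{i+1}-2x_i$. If all these changes are positive, then $x_i\ge2^i$ for all $i$, and so $k\ge k_n$. Thus the lax modes suffice for $k<k_n$. In a fixed lax mode, the least cost is the offset plus a sum of local costs determined by concept assertions. This gives the FO-rewriting.

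For $k=k_n$, use hard assertions to put $2^i$ individuals of each index $i$ into $A$, fixing their indices with the $B_j$ and $\bar B_j$. The strict mode costs $k_n$, and each lax mode costs at least $k_n+1$. Adding a graph gives a reduction from 3-colourability. ∎

### 5.2 Lower Bounds with One Soft Role Inclusion

**Theorem 4.** *Every set of positive integers that is in NP, under binary encoding, is realised by a weighted $\mathcal{ALCH}$ TBox with a single RI, of weight 1.*

**Theorem 5.** *It is $\Pi^0_1$-complete, and thus undecidable, whether $\mathrm{BCS}^k(\mathcal T)$ is FO-rewritable for all $k$, given a weighted $\mathcal{ALCHIO}$ TBox $\mathcal T$. The least bound without a rewriting, when it exists, is not bounded by a computable function of the size of $\mathcal T$. Both statements already hold for $\mathcal{ALCH}$ with a single RI. If $\mathrm P\neq\mathrm{NP}$, they also hold for membership in P.*

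We encode finite tilings. A *tiling system* has a finite set $\Theta$ of tiles, horizontal and vertical compatibility relations, sets of *origin*, *right* and *top* tiles, and a function $\mathrm{pad}:\Theta\to\mathbb N$.

A *picture* is an array of tiles with $m\ge1$ columns and $t\ge1$ rows in which neighbouring tiles are compatible. Moreover, a cell must carry an origin, right or top tile iff it is, respectively, the lower left cell, in the last column or in the top row.

Treat tiles as concept names. Let $\Sigma$ consist of the tiles, a role name $r$, and concept names $P_j$ for $1\le j\le\max_\theta\mathrm{pad}(\theta)$. The *diagram* of a picture is the following set of $\Sigma$-facts, taken up to renaming of cells. A cell $x$ with tile $\theta$ contributes $\theta(x)$ and $P_1(x),\dots,P_{\mathrm{pad}(\theta)}(x)$, together with $r$-edges to its right and upper neighbours. The number of these edges depends only on $\theta$, and we call it $\deg(\theta)$.

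The *size* of the picture is the number of facts in its diagram. It equals $3mt-m-t$ plus the total padding. The next lemma is a routine encoding of computations, proved in the appendix.

**Lemma 7.** *Every NP set of positive integers is the set of picture sizes of some tiling system. It is $\Sigma^0_1$-hard to decide whether a tiling system has a picture.*

Theorems 4 and 5 follow from Lemma 7 and Lemma 8 below. Membership in $\Pi^0_1$ follows from Theorem 1. By the same theorem, a computable bound on the least difficult $k$ would make the problem decidable.

**Lemma 8.** *From a tiling system, one can compute a weighted $\mathcal{ALCH}$ TBox with a single RI, of weight 1, that realises its set of picture sizes.*

*Proof.* **Recognising diagrams.** After doubling the tile set, we may assume that each tile is even or odd, that horizontally compatible tiles have equal parity, and that vertically compatible ones do not. Let $Q$, $O$ and $\mathsf{Tile}$ be the disjunctions of the odd tiles, the origin tiles and all tiles.

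Call an $r$-edge an *$h$-edge* if its ends agree on $Q$, and a *$v$-edge* otherwise. Then $\exists h.C$ abbreviates the $\mathcal{ALC}$ concept
$$(Q\sqcap\exists r.(Q\sqcap C))\sqcup(\neg Q\sqcap\exists r.(\neg Q\sqcap C)),$$
and $\exists v.C$ is defined similarly.

Let $D$ be a finite set of $\Sigma$-facts in which an origin tile occurs. We claim that $D$ is a diagram iff the following conditions hold.

1. Every element occurring in $D$ has exactly one tile and the matching padding. It has an $h$-successor iff its tile is not a right tile, and a $v$-successor iff its tile is not a top tile. These successors carry compatible tiles.
2. Only one element has an origin tile.
3. The relations $h$ and $v$ are partial functions.
4. If $h(x)$ exists, then $v(x)$ exists iff $v(h(x))$ does. The same holds with $h$ and $v$ exchanged.
5. We have $v(h(x))=h(v(x))$ whenever both exist.
6. The relation $r$ is acyclic.
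7. Every element with a tile is $r$-reachable from an element with an origin tile.

Necessity is clear. For sufficiency, let $x_0$ be the origin, and let its maximal $h$-path and $v$-path have $m$ and $t$ elements. By Conditions 4 and 5 and induction along these paths, an $h$-step preserves the length of the maximal $v$-path, a $v$-step preserves that of the maximal $h$-path, and the steps commute. So the elements reachable from $x_0$ are the $v^j(h^i(x_0))$ with $i<m$ and $j<t$. They are distinct, because their maximal paths have $m-i$ and $t-j$ elements. By Conditions 1, 2 and 7, $D$ is a diagram on these cells.

Take hidden names $M,L,R$ and the hard axioms
$$L\sqsubseteq\exists r.L,\qquad O\sqsubseteq R,\qquad R\sqsubseteq\forall r.R.\tag{1}$$
Failures of Conditions 1 and 4 are described by $\mathcal{ALC}$ concepts over $\Sigma$. (An element that only has incoming edges is detected by $\exists r.\neg\mathsf{Tile}$.) Let $\mathsf{Def}$ be the disjunction of these concepts and the following ones, which correspond to Conditions 2, 3, 5, 6 and 7:
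$$O\sqcap M\sqcap\exists u.(O\sqcap\neg M),\qquad \exists h.M\sqcap\exists h.\neg M,\qquad\exists v.M\sqcap\exists v.\neg M,$$
$$\exists h.\exists v.M\sqcap\exists v.\exists h.\neg M,\qquad L,\qquad \mathsf{Tile}\sqcap\neg R.$$

This concept has two properties.

- **(a)** If an interpretation satisfies (1) and its $\Sigma$-facts form a diagram, then $\mathsf{Def}$ is empty.
- **(b)** Suppose the $\Sigma$-facts are finitely many, include an origin tile, and do not form a diagram. If $u$ is the total relation, then $M,L,R$ can be chosen to satisfy (1) and make $\mathsf{Def}$ nonempty.

For (a), note that an element of $L$ would start an infinite $r$-path, and that $R$ contains all cells. For (b), let $L$ be the set of elements on $r$-cycles and $R$ the set of elements reachable from $O$. If Condition 2, 3 or 5 fails, let $M$ contain just the first of the two elements that should coincide.

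**The TBox.** Take another hidden name $W$ and a role name $r'$. Besides (1), the hard axioms are
$$\top\sqsubseteq\exists u.(O\sqcup W),\qquad\exists r'.\top\sqsubseteq\exists u.W,\qquad\mathsf{Clash}\sqsubseteq\exists u.(\mathsf{Def}\sqcup W).$$
The soft axioms are:

| Axiom | Weight |
|---|---|
| $W\sqsubseteq\bot$ | 1 |
| $P\sqsubseteq\bot$, for each concept name $P\in\Sigma$ | 1 |
| $r\sqsubseteq r'$ | 1 |
| $\theta\sqcap\exists r'.\top\sqsubseteq\bot$, for each tile $\theta$ | $\deg(\theta)$ |

If $W$ is empty in an interpretation of finite cost, then $r'$ is empty, and every true $\Sigma$-fact costs exactly 1.

**Picture sizes are difficult.** Let $k$ be the size of a picture. Make its diagram a hard ABox and add a graph $G$.

If $G$ is 3-colourable, interpret $\Sigma$ and $e$ as in the ABox and colour all elements properly. Leave $W,r',L$ empty and make $u,R$ total. This is a $k$-model.

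Conversely, consider any $k$-model. Each concept fact of the diagram costs 1. The edges leaving a cell with tile $\theta$ account for at least $\deg(\theta)$: either they all violate $r\sqsubseteq r'$, or the cell violates the last soft axiom. These costs already total $k$. So $W$ and $r'$ are empty, and there are no further $\Sigma$-facts. By (a), $\mathsf{Def}$ is empty. Hence $\mathsf{Clash}$ is empty, and $G$ is 3-colourable.

**All other bounds are rewritable.** Suppose $k$ is not a picture size. Let $w$ be the total weight of the $r'$-assertions of an ABox $\mathcal A$. We claim that $\mathcal A$ has a $k$-model iff one of the following holds:

- **(i)** $\mathcal A$ has a $k$-model with $W$ nonempty.
- **(ii)** Some set $D$ of $\Sigma$-facts contains the $\Sigma$-assertions of $\mathcal A$, includes an origin tile, is not a diagram, and satisfies $|D|+w\le k$.

If (ii) holds, interpret $\Sigma$ by $D$, leave $W,r'$ empty, make $u,e$ total, and apply (b). The cost is $|D|+w$.

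Conversely, take a $k$-model with $W$ empty. Let $D$ consist of its $\Sigma$-facts and the $\Sigma$-assertions of $\mathcal A$. Each member of $D$ costs at least 1, either as a true fact or as a false assertion. So $|D|+w\le k$, and the hard axioms ensure that $D$ includes an origin tile.

If $D$ is not a diagram, then (ii) holds. Otherwise $|D|\ne k$, so $|D|\le k-1$. Interpret $\Sigma$ by $D$, make $r',u,e,R$ total, leave $L$ empty, and let $W$ be a singleton. All assertions hold and the cost is $|D|+1$, so (i) holds. This proves the claim.

Condition (ii) requires $\mathcal A$ to have at most $k$ assertions over $\Sigma\cup\{r'\}$, and it depends only on their isomorphism type and weights. It is therefore FO-definable.

For (i), we may let $W$ be a singleton, make $u,e,R$ total and leave $L$ empty, which satisfies all hard axioms. Assign each remaining violation or false assertion to its first argument $x$. The cost assigned to $x$ depends only on the concept names at $x$ and the edges leaving $x$, so it can be minimised separately for each individual. There are two options:

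- If $x$ has an $r'$-successor, it may have all elements as $r$- and $r'$-successors at no further cost. Its least cost then depends only on its concept assertions.
- Otherwise, each $\Sigma$-assertion with first argument $x$ costs 1, and each such $r'$-assertion costs its weight.

The minimum of the two, truncated at $k+1$, is FO-definable. Condition (i) says that these local costs sum to at most $k-1$, so it is FO-definable as well. ∎

## 6 Positive Results for Hard Role Inclusions

We now show that the soft RI in Section 5.2 cannot be avoided.

**Theorem 6.** *Let $\mathcal T$ be a weighted $\mathcal{ALCHIO}$ TBox whose RIs are all hard, and let $q$ be a BCQ. Then $S_{\mathrm{FO}}$ is ultimately periodic, and a representation of it can be computed from $(\mathcal T,q)$. If it is nonempty, its least element is at most doubly exponential in the size of $(\mathcal T,q)$. If $\mathrm P\ne\mathrm{NP}$, the same holds for $S_{\mathrm{NP}}$.*

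In particular, it is decidable whether the AC⁰ theorem of Bienvenu and Manière holds for a given pair $(\mathcal T,q)$ of this kind, that is, whether all bounds admit an FO-rewriting.

The idea is to express maximality by linear inequalities in the numbers of individuals of each type. The obstacle is that the ABox may still contain soft role assertions, and the false ones can form an arbitrary graph. We first show that stars and matchings are the only large graphs that need to be considered.

### 6.1 Simple Witnesses

Since RIs are hard, an interpretation of finite cost violates none of them. Define the *price* of a type as the total weight of the CIs that it violates. Then $\omega_{\mathcal T}(\mathcal I)$ is the sum of the prices of the elements of $\mathcal I$, and the clean elements are those of price 0.

The *quotient* of $\mathcal I$ is obtained by merging all elements of equal type. Given $X\supseteq N$, call $\mathcal I$ *normal* if:

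- $\omega_{\mathcal T}(\mathcal I)$ is finite;
- membership of a pair in a role depends only on the types of its two elements; and
- distinct elements outside $X$ have distinct types.

A normal interpretation is finite and arises from its quotient by copying.

Let $\mathcal I$ be a $k$-model of an ABox $\mathcal H$ with individuals $X$. Copy its quotient to a domain consisting of $X$, with the original types, and one element for each type realised outside $X$. By Lemma 1, the result $\hat{\mathcal I}$ is normal and $\omega_{\mathcal T}(\hat{\mathcal I})\le\omega_{\mathcal T}(\mathcal I)$. The map that fixes $X$ and sends every other element to the representative of its type is a type-preserving homomorphism. Hence $\hat{\mathcal I}$ is a $k$-model and $\mathbb B_X(\mathcal I)\to\mathbb B_X(\hat{\mathcal I})$.

This has two consequences. If $\mathcal I$ is maximal with a bad template, then so is $\hat{\mathcal I}$. If a $k$-model $\mathcal J$ beats $\mathcal I$, then so does $\hat{\mathcal J}$. We may thus restrict attention to normal interpretations.

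**Definition 3.** Let $\mathcal I$ be normal and $c=\omega_{\mathcal T}(\mathcal I)$. The pair $(\mathcal H,\mathcal I)$ is a *witness* with *base* $c$ and *surplus* $w$ if $\mathcal I$ is a maximal $(c+w)$-model of $\mathcal H$ and has a bad template.

The witness has *width* $s$ if there is a set $Y$ with $N\subseteq Y\subseteq\mathsf{Ind}(\mathcal H)$ and $|Y\setminus N|\le s$ such that each individual outside $Y$ occurs in at most one false assertion of $\mathcal H$, and any such assertion has weight 1.

By Lemma 5, $S$ is the set of sums $c+w$ over all witnesses. A witness with surplus $w$ has at most $w$ false assertions, so it has width $2w$.

**Lemma 9.** *Let $(\mathcal H,\mathcal I)$ be a witness with base $c$ and surplus $w$. Obtain $\mathcal H'$ by lowering the weights of false assertions by a total of $d$, deleting those that reach 0 and keeping all individuals. Then $(\mathcal H',\mathcal I)$ is a witness with surplus $w'$ whenever $\omega_{\mathcal H'}(\mathcal I)\le w'\le w-d$. In particular, $\{c,\dots,c+w\}\subseteq S$.*

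*Proof.* The interpretation $\mathcal I$ is a $(c+w')$-model of $\mathcal H'$. Every $(c+w')$-model of $\mathcal H'$ is a $(c+w)$-model of $\mathcal H$, so none beats $\mathcal I$. For the last claim, given $0\le w'\le w$, take $d=\max(0,\omega_{\mathcal H}(\mathcal I)-w')$. ∎

**Lemma 10.** *For each $n$, one can compute $f(n)$ such that, if some witness has surplus at least $f(n)$, then some witness of width 2 has surplus at least $n$.*

*Proof.* We may assume $n\ge2$. Take a witness with surplus $w$, and apply Lemma 9 with $w'=w-d$ in one of three ways.

If $w-\omega_{\mathcal H}(\mathcal I)\ge n$, delete all false assertions. If some false assertion has weight at least $n$, delete all other false assertions and put its individuals into $Y$.

Otherwise, there are more than $(w-n)/n$ false assertions. Each mentions a set of one or two individuals, and at most $2|\sigma|$ of them mention the same set. A graph with sufficiently many edges and loops contains a star with $n$ edges, a matching with $n$ edges, or $n$ loops. So once $w$ exceeds a computable bound, there are $n$ false assertions that are pairwise disjoint apart from at most one common individual. Give these weight 1, delete the other false assertions, and put the common individual, if any, into $Y$. ∎

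### 6.2 Computation of the Spectrum

Let $\mathit{Wit}_s\subseteq\mathbb N^2$ be the set of pairs (base, surplus) of the witnesses of width $s$.

**Lemma 11.** *The set $\mathit{Wit}_s$ is semilinear, and a representation can be computed from $(\mathcal T,q,s)$.*

*Proof.* **Describing a witness.** Let $(\mathcal H,\mathcal I)$ have width $s$ via $Y$, and put $X=\mathsf{Ind}(\mathcal H)$. We may assume that every assertion over $\sigma$ and $X$ that is true in $\mathcal I$ belongs to $\mathcal H$ and is hard. Indeed, this change leaves the cost of $\mathcal I$ unchanged and lowers no other cost.

Partition $X\setminus Y$ into *units*. For each false assertion that is not entirely within $Y$, its one or two individuals outside $Y$ form a unit, ordered as in the assertion. Every remaining individual is a unit by itself.

The *kind* of a unit consists of the types of its members and its false assertion, if any, with the members replaced by placeholders. There are finitely many kinds. Let $m_\kappa$ be the number of units of kind $\kappa$. Let $\vec z$ list the weights of the false assertions within $Y$.

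The *skeleton* of $(\mathcal H,\mathcal I)$ consists of:

- the quotient of $\mathcal I$ and the set of types realised outside $X$;
- the set $Y$, the types of its members, and the false assertions within $Y$, without weights;
- the numbers $\min(m_\kappa,\ell^2)$.

The skeleton, $\vec m$ and $\vec z$ determine $(\mathcal H,\mathcal I)$ up to renaming. Conversely, every $\vec m$ that agrees with the skeleton and every positive $\vec z$ define a pair $(\mathcal H,\mathcal I)$ of this form, by copying the quotient. In this pair, $\mathcal I$ is normal and satisfies $q$, although it need not be maximal. Both $\omega_{\mathcal T}(\mathcal I)$ and $\omega_{\mathcal H}(\mathcal I)$ are affine functions of $(\vec m,\vec z)$.

The templates obtained from one skeleton differ only by repetitions of relations $P_{r,x}$, so either all of them are bad or none is. Every skeleton arises from a pair with all $m_\kappa\le\ell^2$. We can therefore list the finitely many skeletons of such pairs and keep those with bad templates. Fix one.

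**Describing its competitors.** Let $\mathcal J$ be a normal interpretation containing $X$. Its *profile* consists of its quotient, its types on $Y$, its set of types outside $X$, and, for each kind $\kappa$, the set $U_\kappa$ of tuples of types that it gives to the units of kind $\kappa$.

We have $|U_\kappa|\le\min(m_\kappa,\ell^2)$, and $U_\kappa$ is empty iff $m_\kappa=0$. By copying, the same profiles therefore occur for all $\vec m$ that agree with the skeleton. They can be listed by inspecting the least such $\vec m$.

The profile determines the set
$$\Gamma=\{(\mathsf{tp}_{\mathcal I}(x),\mathsf{tp}_{\mathcal J}(x))\mid x\in X\}.$$
It also determines each of the following properties, independently of $\vec m$ and $\vec z$.

1. *$\mathcal J$ satisfies $q$.* By Lemma 1, this depends only on the quotient.
2. *$\mathcal J$ satisfies the hard assertions of $\mathcal H$.* These are all the assertions over $X$ that are true in $\mathcal I$, including loops. So the property says that, for all $(t,t'),(u,u')\in\Gamma$, every concept name in $t$ is in $t'$, and every edge from $t$ to $u$ in the quotient of $\mathcal I$ is also an edge from $t'$ to $u'$ in the quotient of $\mathcal J$.
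3. *$\mathcal J$ beats $\mathcal I$.* The elements of each template are the types of price 0 realised outside $X$, and its $\sigma$-relations come from the quotient. In either direction, the condition that a map preserves $P_{r,x}$ depends on $x$ only through its pair in $\Gamma$.

Call a profile *threatening* if it has all three properties.

**Comparing costs.** Fix a threatening profile. A unit contributes to the cost of $\mathcal J$ the prices of its members, plus 1 if it has an assertion that is false in $\mathcal J$. This contribution depends only on its kind and on its tuple in $U_\kappa$. The elements of $Y$ and those outside $X$ contribute a constant. The assertions within $Y$ contribute the sum of a fixed set of entries of $\vec z$.

A cheapest interpretation with this profile uses each tuple of $U_\kappa$ once, and gives a cheapest such tuple to the remaining $m_\kappa-|U_\kappa|$ units. Its cost is thus a computable affine function $g(\vec m,\vec z)$.

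Consequently, $(\mathcal H,\mathcal I)$ is a witness with base $c$ and surplus $w$ iff
$$c=\omega_{\mathcal T}(\mathcal I),\qquad \omega_{\mathcal H}(\mathcal I)\le w,\qquad g(\vec m,\vec z)\ge c+w+1\ \text{ for every threatening profile.}\tag{2}$$
We add positivity of $\vec z$ and agreement with the skeleton, which either fixes $m_\kappa$ or requires $m_\kappa\ge\ell^2$. The result is a finite system of linear inequalities. The set $\mathit{Wit}_s$ is the union, over the retained skeletons, of the projections of the solutions to $(c,w)$. It is therefore effectively Presburger-definable. ∎

*Proof of Theorem 6.* Compute $\mathit{Wit}_2$ and test whether its second coordinate is bounded.

Suppose first that all its surpluses are below $n$. By Lemma 10, every witness has surplus below $f(n)$, and hence width $2f(n)$. Thus
$$S=\{c+w\mid(c,w)\in\mathit{Wit}_{2f(n)}\},$$
which is effectively ultimately periodic by Lemma 11.

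Otherwise, the semilinear set $\mathit{Wit}_2$ contains a ray $(c,w)+\mathbb N(a,b)$ with $b\ge1$, which we can compute. By Lemma 9, $S$ contains the integer interval $[c+ja,\ c+ja+jb]$ for every $j$. For $j\ge a$, each interval reaches the start of the next, and the right ends are unbounded. So $S$ contains every $k\ge c+a^2$. The finitely many smaller bounds are classified by Theorem 1.

It remains to bound $\min S$. By Lemma 9, it is the least base of a witness with surplus 0. Such a witness has no false assertions, so we may take $Y=N$, and kinds are simply types. After substituting for $c$, system (2) has at most $\ell$ unknowns. Both $\ell$ and the absolute values of the coefficients and constants are at most singly exponential in the size of $(\mathcal T,q)$.

If an integer system $A\vec x\le\vec b$ in $\ell$ unknowns has an integer solution, then it has one with entries of absolute value at most $(\ell+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of $[A\ \vec b]$ (Schrijver 1986, Section 17.1). Here $\Delta$ is at most doubly exponential, and so is the resulting base. ∎

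## 7 Conclusion

For a fixed weighted $\mathcal{ALCHIO}$ ontology, the complexity at each cost bound can be classified effectively, but it may change infinitely often as the bound grows. With hard role inclusions, the changes are ultimately periodic and can all be computed. One soft role inclusion allows them to follow any NP set of positive integers, and no algorithm then recognises the ontologies that share the rewritability of DL-Lite at all bounds.

Three questions remain open. Our constructions use negation, so they do not determine the spectra of $\mathcal{EL}_\bot$ TBoxes. With soft role inclusions, all spectra are decidable, but we have no exact characterisation of them. Finally, certain answers to arbitrary conjunctive queries need a different argument, since merging elements can create query matches.

## Appendix: Proof of Lemma 7

Compatibility relations can mark the bottom row and the left column by propagating flags from the origin. We can then use the standard encoding of a one-tape Turing machine. Successive rows hold successive configurations, the head stays within the picture, an accepting configuration is repeated, and the top row must be accepting. If the bottom row holds the initial configuration on a blank tape, a picture exists iff the machine accepts. This proves the second claim.

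For the first claim, let $K$ be in NP. We use tiles with three tracks.

1. *Counter.* Each row holds an $m$-bit number, one less than the number in the row below. This is checked with borrow bits. The top row holds 1, so the bottom row holds the height $t$.
2. *Padding.* Each bottom cell has padding in $\{0,1,2,3\}$, and all other cells have padding 0. Let $p$ be the total padding.
3. *Computation.* A nondeterministic machine receives the first two tracks of the bottom row as input. It computes the size $s=(3m-1)t-m+p$ in binary and runs an NP algorithm for $s\in K$. It rejects if it needs more than $m$ cells.

The size of every picture then belongs to $K$.

Conversely, computing $m$ and $p$ takes time polynomial in $m$ and space $O(\log m)$. The arithmetic and the NP algorithm take time and space polynomial in $\log s$, as $m,t,p\le s$. So there is a constant $d\ge2$ such that, whenever $s\in K$ and $m\ge\max(d,(\log_2 s)^d)$, the machine has an accepting run within $m$ cells and $m^d$ steps.

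Given $k\in K$, put $m=\lceil(\log_2k)^d\rceil$ and write
$$k+m=(3m-1)t+p,\qquad 0\le p<3m-1.$$
For all sufficiently large $k$, we have $m\ge d$ and $m^d<t<2^m$. The counter, the padding and an accepting run then fit into an $m\times t$ picture, whose size is $k$.

For each of the finitely many remaining $k\in K$, add a tile with padding $k-1$ that is at once an origin, right and top tile. It occurs only in a $1\times1$ picture, which has size $k$. ∎
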